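# The Polynomial-Time Threshold of Phase Retrieval with Compression Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bakhshizadeh, Maleki and Jalali showed that a signal in $\mathbb C^n$ with a family of compression codes of $\alpha$-dimension $\kappa$ is determined by slightly more than $\kappa$ phaseless Gaussian measurements. They asked how many measurements a polynomial-time algorithm needs, and suggested that the answer is of order $\kappa^2$. We show that for general codes the answer is governed by $n$. Assume that indistinguishability obfuscation and injective one-way functions exist. For every $\varepsilon>0$ we construct codes of rate $O(n^\varepsilon\log n)$ for which every efficient algorithm fails with $cn/\log n$ noiseless measurements. The encoder and decoder run in polynomial time, their composition is the exact projection onto the codebook, and the algorithm receives their source code. For codes whose rate is an arbitrarily small fraction of $n$, we find the exact threshold: recovery can be intractable with $(1-\eta)n$ measurements, and it is always tractable with $(1+\eta)n$.

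## I. Introduction

### A. Motivation

Let $x$ be a unit vector in a compact set $\mathcal Q\subset\mathbb C^n$, and suppose that we observe
$$y=|Ax|,$$
where $A\in\mathbb C^{m\times n}$ has independent $\mathcal{CN}(0,1)$ entries. The set $\mathcal Q$ is available through a compression code.

This problem was introduced in [1], which gives two recovery methods. COPER searches the whole codebook and needs about $\kappa$ measurements. GD-COPER runs in polynomial time and needs $O(\kappa^2\log^2n)$ measurements, together with an initial point at distance less than one from $x$. The authors of [1] left initialization open and considered it plausible that the quadratic gap is the price of efficiency. Three questions remain.

1. Without an initial point, is any polynomial in the rate and $\log n$ a sufficient number of measurements?
2. Can an algorithm benefit from reading the compressor's program instead of only calling it?
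3. At what sampling ratio does efficient recovery become possible for every strongly compressing code?

### B. Background on compression codes and obfuscation

A code of rate $r$ has an encoder $\mathcal E$ with values in $\{0,1\}^r$ and a decoder $\mathcal D$, whose range is the codebook. Its distortion is $\delta=\sup_{x\in\mathcal Q}\|x-\mathcal D(\mathcal E(x))\|$. The $\alpha$-dimension of a family of codes is $\limsup_{\delta\to0}r/\log_2(1/\delta)$.

We call a code an *efficient projection code* if $\mathcal E$ and $\mathcal D$ run in polynomial time, the codewords lie in the unit ball, and $\mathcal D(\mathcal E(s))$ is a nearest codeword to every rational input $s$.

An *efficient estimator* is a randomized polynomial-size circuit that receives the full description of the code and outputs a nonzero vector. The circuit may depend in any measurable way on the exact values of $(A,y)$. In particular, it may exploit the measurements to arbitrary precision.

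An *indistinguishability obfuscator* $\mathcal O$ is a polynomial-time randomized compiler that preserves the function computed by a circuit. If two circuits of equal size compute the same function, polynomial-size tests distinguish their obfuscations only with negligible advantage, meaning $n^{-\omega(1)}$.

**Assumption 1.** There exist an indistinguishability obfuscator and an injective one-way function, both secure against polynomial-size circuits.

### C. Summary of the contributions

Under Assumption 1 we answer the three questions for general codes. Theorem 1 gives efficient projection codes of rate $O(n^\varepsilon\log n)$ that require $cn/\log n$ measurements, even when their programs are public. Thus no polynomial in $\kappa$ suffices, and there is no general efficient initialization for GD-COPER. Theorem 2 shows that the threshold is exactly $m=n$ in the limit of small $r/n$.

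The proofs have two main ingredients. The first is a method for erasing, from an obfuscated program, a test that detects correlation as small as $n^{-1/2+\varepsilon}$ with a hidden vector. The second is a proof that Langevin dynamics on the missing phases loses its correlation with the starting point on a time scale independent of $n$, at every sampling ratio below one.

### D. Related work

With linear measurements, an efficient algorithm needs a number of measurements proportional to the rate [2]. With phaseless measurements, sample-optimal local convergence is known for general constraint sets [3]. Liu, Ghosh and Scarlett [4] identify efficient initialization as the remaining problem for general generative priors. For random expansive networks, efficient global recovery is possible [5].

For $k$-sparse signals, reductions in noisy models [6], [8] and low-degree calculations [7] support a barrier of order $k^2$. Sparsity cannot give a larger gap, because $O(k^2\log n)$ measurements suffice. Gupta et al. [9] prove cryptographic hardness of posterior sampling with a specially chosen linear operator. Mondelli and Montanari [10] show that $m=n$ is the information-theoretic threshold for weak recovery of an *unstructured* signal. In our instances the data determine the signal, and the obstruction is computational.

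The closest cryptographic technique is that of Ishai et al. [13]. They use obfuscation and list decoding to erase a Hamming-distance test at constant correlation, in the style of the hidden triggers of [12]. Lemma 4 follows that pattern, with the list-recovery argument of [14], [15]. Lemma 5 is the step that reaches correlations near $n^{-1/2}$. Lemma 6 is an algorithmic version of a known martingale construction that writes a Lipschitz image of a Gaussian vector in terms of two Gaussian vectors; see [16, Lemma 2.4] and the references there.

The decomposition in Lemma 7 adapts [17]. Lemma 9 is guided by the prediction from spin-glass physics that long-time correlations solve a static fixed-point equation [18]. It uses the two-replica argument for Gaussian projections [19].

### E. Organization of the paper

Sections II and III state the main results and derive them from the lemmas. Section IV discusses the assumptions, Section V proves the lemmas, and Section VI concludes. Throughout, $n$ is sufficiently large and $C$ denotes a constant that may change from line to line.

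## II. Limits of Efficient Recovery at Low Rates

Fix $\varepsilon\in(0,1)$, an integer $k$ with $n^\varepsilon\le k\le n$, and an inverse-polynomial or constant rational $\delta\le1/2$. For a unit vector $x$, let
$$\mathcal Q_x=\{s:\|s\|\le1,\ \|s\|_0\le k\}\cup\{e^{i\theta}x:\theta\in\mathbb R\}.$$
Truncate the binary digits of $x$ to obtain $\tilde x$ with $\|\tilde x\|\le1$ and $\|\tilde x-x\|\le\min(\delta/2,1/n)$. The codebook has two parts.

- The *sparse codewords* are the $k$-sparse points of $N^{-1}(\mathbb Z+i\mathbb Z)^n$ in the unit ball, where $N=\lceil\sqrt{2k}/\delta\rceil$.
- The *hidden codewords* are $\vartheta\tilde x$, where $\vartheta$ ranges over a fixed $\delta/2$-net of the unit circle with $O(1/\delta)$ rational points.

Let $\mathcal V$ be the set of points of $n^{-2}(\mathbb Z+i\mathbb Z)^n$ in the unit ball. Draw a uniform password $f$ of at most $k$ bits, whose length is specified in Section V-C. For $v\in\mathcal V$ define the program
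$$
P_{x,f}(v,f')=\begin{cases}(\tilde x,f)&\text{if }f'=f\ \text{ or }\ \Re(v^*\tilde x)\ge\frac14\sqrt{k/n},\\ \bot&\text{otherwise.}\end{cases}\tag{1}
$$
The description of the code is $\mathcal O(P_{x,f})$, where the program is first padded to a fixed, sufficiently large polynomial size. Lemma 1 builds from it an efficient projection code for $\mathcal Q_x$ with distortion at most $\delta$ and rate
$$r\le k\log_2(n/k)+2k\log_2(1/\delta)+Ck.\tag{2}$$
As $\delta$ varies, the family has $\alpha$-dimension at most $2k$.

Now draw $x$ uniformly from the unit sphere, generate the code, and draw $A$ independently. We say that the construction is *hard at $m$* if every efficient estimator $\hat x$ satisfies
$$\mathbb P\Big(|\hat x^*x|\ge\sqrt{k/n}\,\|\hat x\|\Big)\to0.\tag{3}$$

**Theorem 1.** There is an absolute constant $c>0$ such that, under Assumption 1, for every $\varepsilon\in(0,1)$ the construction with $k=\lceil n^\varepsilon\rceil$ is hard at every $m\le cn/\log n$.

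**Corollary 1.** Under Assumption 1, fix any $a\ge1$. No polynomial-time algorithm using $(r\log n)^a$ measurements achieves $\inf_\theta\|e^{i\theta}x-\hat x\|\le0.99$ with probability bounded away from zero, for all efficient projection codes of distortion at most $1/n$ and all unit $x\in\mathcal Q$.

*Proof.* Take $\delta=1/n$ and $\varepsilon<1/(2a)$. By (2), $(r\log n)^a=o(n/\log n)$. An estimate with the stated accuracy has constant correlation with $x$, contradicting (3). ∎

*Remark 1.* On these instances COPER has vanishing error with $O(k)$ measurements [1, Theorem 1]. By (4) below, $O(r)$ measurements give any fixed accuracy in polynomial time if an initial point with constant correlation is supplied. The difficulty therefore lies in initialization.

*Roadmap of the proof of Theorem 1.* Put $B=A/\sqrt n$ and let $g\sim\mathcal{CN}(0,I_n)$ be independent of $B$. A *sampler at level $k$* consists of side information $\Xi$, which determines $B$ and a vector $y$, and maps $F_\Xi:\mathbb R^M\to\mathbb C^n$ with $M$ polynomial in $n$. For a standard Gaussian vector $Z$ independent of $\Xi$, we require:

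- **(S1)** The total variation distance between $(B,y,F_\Xi(Z))$ and $(B,|Bg|,g)$ tends to zero.
- **(S2)** With probability tending to one, $F_\Xi$ is $L$-Lipschitz with $L=n^{o(1)}$ and is computable in the sense of Section V-A.
- **(S3)** $\|\mathbb E_ZF_\Xi(Z)\|/\sqrt k\to0$ in probability.

**Proposition 1.** Suppose that Assumption 1 holds, $\limsup m/n<1$, and a sampler at level $k$ exists. Then the construction is hard at $m$.

Section V-D proves this by showing that $\mathcal O(P_{x,f})$ is indistinguishable from an obfuscation of the constant $\bot$, even given $(A,y)$. Lemma 7 provides a sampler for $m=\lfloor cn/\log n\rfloor$. Smaller $m$ follow because an estimator may ignore measurements. ∎

## III. The Sharp Threshold

**Theorem 2.**

(a) Under Assumption 1, for all $\alpha,\beta\in(0,1)$, the construction with $k=\lceil\beta n\rceil$ is hard at every $m\le\alpha n$.

(b) For every $\alpha>1$ there is a polynomial-time algorithm with the following unconditional guarantee. Let $m\ge\alpha n$, let $\mathcal Q$ be closed under multiplication by $e^{i\theta}$, and take any efficient projection code for $\mathcal Q$. For every unit $x\in\mathcal Q$, with probability tending to one,
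$$\inf_\theta\|e^{i\theta}x-\hat x\|^2\le2\delta+C_\alpha\sqrt{(r+\log n)/n}.$$

*Remark 2.* By (2), both $\delta$ and $r/n$ can be arbitrarily small constants in part (a). For such codes, part (b) gives arbitrarily small error. Hence the two parts meet at $m=n$.

*Roadmap of the proof of Theorem 2.* For (a), take $m=\lfloor\alpha n\rfloor$. The sampler receives one draw of the missing phases as side information and runs a diffusion that preserves their posterior law. Stationarity gives (S1), with no need for a mixing-time bound. Lemma 8 gives (S2). Lemma 9 shows that the correlation with the starting point vanishes, which gives (S3). These properties are assembled at the end of Section V-F, and Proposition 1 then applies.

For (b), spend $\lfloor(1+\alpha)n/2\rfloor$ measurements on the spectral method (F4) below. It returns a unit vector $z$ with $\rho=|x^*z|\ge\rho_\alpha>0$. Choose the phase of $x$ so that $x^*z=\rho$. From the remaining $m'$ rows $a_j^*$, form
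$$s=\frac1{m'}\sum_j(y_j^2-1)(a_j^*z)a_j,\qquad \mathbb Es=\rho x.$$

The component of $s-\rho x$ in $\operatorname{span}(x,z)$ has second moment $O(1/m')$. Conditionally on the components of the $a_j$ in this span, the rest of $s$ is an isotropic Gaussian vector. Its variance per coordinate is at most $C/m'$ with probability tending to one. A union bound gives $|c^*(s-\rho x)|\le C\sqrt{(r+\log n)/m'}$ for all codewords $c$.

The output $\hat x=\mathcal D(\mathcal E(m's))$ maximizes $\Re(c^*s)$ up to $1/(2m')$. Comparing it with the codeword of $x$ yields
$$\|x-\hat x\|^2\le2-2\Re(\hat x^*x)\le2\delta+\frac C\rho\sqrt{\frac{r+\log n}{m'}}.\tag{4}$$
This proves (b). ∎

## IV. Discussion of the Assumptions

Some computational assumption is necessary. For a polynomial-time decoder, COPER can be solved in polynomial time if $\mathrm P=\mathrm{NP}$. Indistinguishability obfuscation has been constructed from well-studied hardness assumptions [11]. We use only its polynomial security, and no idealized oracle.

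The hard codes are artificial. They are independent of $A$, but they are built for a class that contains the signal. This matches the quantifiers in [1], whose guarantees concern every code and every $x\in\mathcal Q$. The theorems make no claim about a particular codec such as JPEG2000, or about signals obtained by decoding random bits.

At rate $n^\varepsilon$, the range $cn/\log n<m<n$ remains open. Theorem 2 closes it for rates that are a small constant fraction of $n$.

## V. Proofs

### A. Preliminaries

We use the following published results.

**(F1)** [20] If $\mathsf h$ is an injective one-way function and $f,e$ are uniform bit strings, then $(\mathsf h(f),e,e\cdot f)$ and $(\mathsf h(f),e,1+e\cdot f)$ are computationally indistinguishable. Arithmetic is modulo two.

**(F2)** [21] The sample covariance of $N$ independent centered Gaussian vectors with covariance $\Sigma$ has operator-norm error at most $C(\sqrt{\|\Sigma\|\operatorname{tr}\Sigma/N}+\operatorname{tr}\Sigma/N)$, with probability at least $1-e^{-\operatorname{tr}\Sigma/\|\Sigma\|}$.

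**(F3)** [22] Let $V:\mathbb R^d\to\mathbb R$ satisfy $I\preceq\nabla^2V\preceq3I$ and $\nabla V(0)=0$. Start the iteration $\zeta\leftarrow\zeta-\gamma\nabla V(\zeta)+\sqrt{2\gamma}Z_j$ from $\mathcal N(0,I/3)$. For a suitable $\gamma\le1/3$, it is within total variation $\eta$ of the density proportional to $e^{-V}$ after $\operatorname{poly}(d/\eta)$ steps.

**(F4)** [10] If $m/n$ tends to a constant greater than one, a spectral method returns a unit vector whose correlation with $x$ is bounded away from zero with probability tending to one.

We also use Girsanov's formula. For two processes driven by $\sqrt2$ times Brownian motion, the relative entropy of their path laws is that of their initial laws plus $\frac14\int\mathbb E\|\text{difference of drifts}\|^2dt$.

Write $[z]_p$ for $z$ with its entries clipped to $[-2^p,2^p]$ and truncated to $p$ binary places. A map is *computable* if, for every polynomial $p$, a polynomial-size circuit evaluates it to accuracy $2^{-p}$ on such inputs. Approximations of real constants may be hard-wired.

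We repeatedly use the following *rounding rule*. Suppose that $z'$ is a computable, $2^{\operatorname{poly}(n)}$-Lipschitz function of a Gaussian vector $z$, and that $z'$ is standard Gaussian or uniform on a sphere. Then a polynomial-size circuit obtains $[z']_p$ from polynomially many digits of $z$, except with negligible probability. Indeed, an approximation within $2^{-p-n}$ has the correct digits unless some coordinate is that close to a grid point.

Throughout, put $W=BB^*$, $B^+=B^*W^{-1}$, $\Pi=B^+B$ and $u=Bg$. Given $B$,
$$g=B^+u+(I-\Pi)g,\tag{5}$$
and the two terms are independent. Given $B$ and $y=|u|$, the phases in $u_j=y_je^{i\phi_j}$ have density proportional to
$$\exp(-u^*W^{-1}u).\tag{6}$$

### B. Properties of the code and the signal

**Lemma 1.** The construction of Section II yields an efficient projection code with distortion at most $\delta$ and rate (2).

*Proof.* Rounding toward zero gives the distortion bound. By a volume estimate there are at most $\binom nk(C/\delta)^{2k}$ sparse codewords. Dynamic programming over the coordinate, the number of nonzero entries used, and the integer $\|Nc\|^2\le N^2$ finds a nearest sparse codeword in polynomial time. The same recursion counts these codewords, so they can be indexed efficiently.

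A hidden codeword is represented by a flag, $f$, and the index of $\vartheta$. The decoder runs the program on $v=0$ and the supplied password, and returns $0$ if the result is $\bot$. This proves (2).

To *test* a nonzero vector $s$, run the program on the four vectors $i^js/\|s\|$, rounded to $\mathcal V$, with any fixed password. Since $0.4/\sqrt2>1/4$,
$$|s^*\tilde x|\ge0.4\sqrt{k/n}\,\|s\|\quad\Longrightarrow\quad\text{the test returns }(\tilde x,f).\tag{7}$$
The encoder finds the nearest sparse codeword and tests $s$. If the test succeeds, it also compares all hidden codewords.

Suppose that a hidden codeword is at least as close to $s$ as every sparse codeword. Comparison with $0$ gives $\|s\|\ge1/3$. Keep the $k$ largest entries of $s$, normalize, and round toward zero. The resulting sparse codeword $c$ has $\Re(s^*c)\ge\frac12\sqrt{k/n}\,\|s\|$. Comparison with $c$ gives $|s^*\tilde x|\ge\Re(s^*c)-1/n$. Thus (7) applies, and the projection is exact. ∎

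The next lemma replaces the uniform signal by a Gaussian vector.

**Lemma 2.** Suppose that $\limsup m/n<1$. Define
$$\chi=\frac{\Pi g}{\sqrt n}+\sqrt{1-\|\Pi g\|^2/n}\ \frac{(I-\Pi)g}{\|(I-\Pi)g\|}$$
if $\|\Pi g\|^2\le n$, and $\chi=g/\|g\|$ otherwise. Then $\chi$ is uniform on the sphere. With probability tending to one, $A\chi=Bg$ and $\|\sqrt n\chi-g\|\le\log n$. If $x$ is uniform and independent of $A$, then $\mathbb P((A,x)\in E)\le C\,\mathbb P((A,\chi)\in E)$ for every event $E$.

*Proof.* Uniformity follows from unitary invariance. When $\|\Pi g\|^2\le n$, we have $A\chi=Bg$ and
$$\|\sqrt n\chi-g\|\le\frac{|n-\|g\|^2|}{\|(I-\Pi)g\|}=O_{\mathbb P}(1).$$
In this case, given $A$, the row-space and kernel components of $\chi$ have independent uniform directions, as do those of $x$. The squared row-space length is $\mathrm{Beta}(m,n-m)$ for $x$ and $\mathrm{Gamma}(m)/n$ for $\chi$. With $j=n-m-1$, the ratio of these densities is
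$$\frac{(n-1)!}{j!\,n^m}(1-a)^je^{na}\le\frac{n!\,e^n/n^n}{j!\,e^j/j^j}\le C\sqrt{n/j}.\qquad∎$$

We will also need a scalar inequality.

**Lemma 3.** For $q\in[0,1)$, let $w\sim\mathcal{CN}(0,q)$ and $u\mid w\sim\mathcal{CN}(w,1-q)$. Put $y=|u|$ and $\hat u=\mathbb E[u\mid w,y]$. Then $\hat u$ is a continuous function of $(w,q,y)$, and $\mathbb E|\hat u|^2\le1-(1-q)^2$.

*Proof.* The case $q=0$ is immediate. Let $I_0,I_1$ be the modified Bessel functions evaluated at $b=2y|w|/(1-q)$. Then $\hat u=y(I_1/I_0)w/|w|$, which is continuous. The product formula for Bessel functions gives
$$I_0^2-I_1^2=\sum_{j\ge0}\frac1{j+1}\binom{2j}j\frac{(b/2)^{2j}}{j!^2}\ge I_0.$$
Put $s=q/(1-q)$. Given $y$, the variable $w$ has density $e^{-sy^2}I_0$ with respect to $\mathcal{CN}(0,q(1-q))$. Writing $\mathbb E_0$ for expectation under the latter law,
$$\mathbb E[y^2-|\hat u|^2\mid y]=y^2e^{-sy^2}\,\mathbb E_0\frac{I_0^2-I_1^2}{I_0}\ge y^2e^{-sy^2}.$$
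Since $y^2$ is a standard exponential variable, the right side has mean $(1+s)^{-2}=(1-q)^2$. ∎

### C. Erasing a correlation test

Identify $\mathbb C^n$ with $\mathbb R^{2n}$, and let $\operatorname{Cap}(\xi,a)=\{v\in\mathcal V:|\langle v,\xi\rangle|>a\}$. Set
$$\nu=\lceil n^{\varepsilon/5}\rceil,\qquad\ell=\lceil11/\varepsilon\rceil,\qquad\lambda=\ell\nu^2,\qquad t=\log n,\qquad K=9\lambda t.$$
Note that $\nu^\ell>n^2$. Let $\mathbb F$ be the smallest field of characteristic two with at least $9\lambda^2$ elements. A password is a polynomial over $\mathbb F$ of degree less than $\nu$. It has $O(\nu\log n)$ bits, which is less than $k$.

Write $X\approx_\eta Y$ if every polynomial-size test distinguishes $X$ from $Y$ with advantage at most $\eta$ plus a negligible term.

**Definition.** Let $\omega$ be a standard Gaussian vector of polynomial dimension and $f$ an independent uniform password. A set $U(\omega)\subset\mathcal V$ is *erasable with error $\eta_0$* if the following holds. Let $P_0$ be a fixed polynomial-size program, and let a polynomial-size circuit $\Phi$ output a program $P=\Phi([\omega]_p,f)$. Suppose that, with probability at least $1-\eta$,
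$$P(v,f')=P_0(v,f')\quad\text{for all }v\notin U(\omega)\text{ and }f'\ne f.\tag{8}$$
Then $\mathcal O(P)\approx_{\eta+\eta_0}\mathcal O(P_0)$ for every sufficiently large polynomial padding.

In the lemmas below, the padding depends only on the polynomial size bounds. The negligible terms are also uniform over instances, since a nonuniform adversary may choose the worst instance for each $n$. We may therefore fix any randomness independent of $(\omega,f)$, hard-wire its digits, and average afterward.

**Lemma 4 (Many Gaussian vectors).** Let $\omega_1,\dots,\omega_D$ be independent standard Gaussian vectors with $D\le|\mathbb F|$. Let $\Lambda$ be a fixed linear map into $\mathbb R^{2n}$ with $\|\Lambda\|\le1$. Then
$$U=\{v:|\langle v,\Lambda\omega_j\rangle|>t\text{ for at least }\lambda\text{ indices }j\}$$
is erasable with error zero.

*Proof.* Fix distinct $a_1,\dots,a_D\in\mathbb F$ and an irreducible $E\in\mathbb F[Y]$ of degree $\nu$. Put
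$$f_i=f^{\nu^i}\bmod E,\qquad c_j(f)=(f_0(a_j),\dots,f_{\ell-1}(a_j))\in\mathbb F^\ell.$$
Draw a table of independent standard Gaussian vectors $\omega_{j,\sigma}$ for $j\le D$ and $\sigma\in\mathbb F^\ell$. The table has polynomial size. Setting $\omega_j=\omega_{j,c_j(f)}$ gives the correct joint law of $(\omega,f)$, and the table is independent of $f$.

Store approximations $z_{j,\sigma}$ within $1/2$ of $\Lambda\omega_{j,\sigma}$, and define
$$\mathcal S(v)=\{\sigma:|\langle v,z_{j,\sigma}\rangle|>t-\tfrac12\text{ for some }j\}.$$
For fixed $v$, the table entries pass this test independently, each with probability at most $2e^{-(t-1)^2/2}=n^{-\omega(1)}$. Hence $\mathbb P(|\mathcal S(v)|\ge n^2)\le2^{-n^2}$. Since $|\mathcal V|=2^{O(n\log n)}$, all these sets have size less than $n^2$ except with negligible probability.

Given $v$, solve a linear system to find a nonzero polynomial $R$ in $\ell$ variables, of degree less than $\nu$ in each, that vanishes on $\mathcal S(v)$. If $v\in U$, then $R(f_0(Y),\dots,f_{\ell-1}(Y))$ has at least $\lambda$ roots and degree less than $\lambda$, so it is zero. Thus $f$, viewed in the field $\mathbb F[Y]/E$, is a root of
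$$R(X,X^\nu,\dots,X^{\nu^{\ell-1}}).$$
This polynomial is nonzero and has degree less than $\nu^\ell$. Berlekamp's algorithm lists its roots deterministically in polynomial time.

Now define a program $H_b$ that contains the digits of the table, $\Phi$, $P_0$, and a triple $(\mathsf h(f),e,b)$ as in (F1). On input $(v,f')$, it forms the list of roots and appends $f'$. It searches the list for an $f''$ with $\mathsf h(f'')=\mathsf h(f)$ and $e\cdot f''=b$. If it finds one, it reads the corresponding table entries, runs $\Phi$, and evaluates the resulting program on $(v,f')$. Otherwise it evaluates $P_0$.

If $b=e\cdot f$, only $f$ can pass the search, and $f$ is found whenever $v\in U$ or $f'=f$. On the event (8), $H_b$ therefore computes the same function as $P$. If $b=1+e\cdot f$, nothing passes, and $H_b$ computes $P_0$. Apply the security of $\mathcal O$, then (F1), and then the security of $\mathcal O$ again. ∎

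**Lemma 5 (One Gaussian vector).** If $G$ is standard Gaussian and $\|\Lambda\|\le1$, then $\operatorname{Cap}(\Lambda G,K)$ is erasable with error zero.

*Proof.* Let $P,P_0,\eta$ be as in the definition, and put $d=3\lambda$. Draw independent standard Gaussian vectors $g_{ij}$ for $1\le i<j\le d$. Set $g_{ji}=-g_{ij}$ and
$$\omega_i=\frac1{\sqrt d}\Big(G+\sum_{j\ne i}g_{ij}\Big).\tag{9}$$
Each $\omega_i$ has identity covariance. For $i\ne j$, the contributions of $G$ and $g_{ij}$ to the cross-covariance cancel. Hence $\omega_1,\dots,\omega_d$ are independent standard Gaussian vectors.

From the digits of $g_{ij}$, compute $z_{ij}$ within $1/2$ of $\Lambda g_{ij}$. Let $U'$ consist of the $v$ for which $|\langle v,z_{ij}\rangle|>t+\frac12$ for at least $\lambda$ pairs. Define $P'$ to evaluate $P_0$ when $v\in U'$, and $P$ otherwise.

Condition on $(G,f)$, which fixes $P$. Lemma 4 applies to the family $(g_{ij})$, with $P$ as the fixed program and a fresh, unused password. It gives $\mathcal O(P')\approx_0\mathcal O(P)$.

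Next take $v\in\operatorname{Cap}(\Lambda G,K)\setminus U'$. Fewer than $\lambda$ pairs have $|\langle v,\Lambda g_{ij}\rangle|>t+1$, and these pairs involve fewer than $2\lambda$ indices. At least $\lambda$ indices remain, and each satisfies
$$|\langle v,\Lambda\omega_i\rangle|>\frac{K-d(t+1)}{\sqrt d}>t.$$
Thus, with probability at least $1-\eta$, the pair $P',P_0$ satisfies (8) for the set in Lemma 4 associated with $(\omega_i)$.

Finally, complete the linear map (9) to an orthogonal map. This writes $(G,(g_{ij}))$ as a linear function of $(\omega_i)$ and an independent Gaussian vector, which we fix. By the rounding rule, a polynomial-size circuit produces $P'$ from $f$ and the digits of $(\omega_i)$. A second application of Lemma 4 gives $\mathcal O(P')\approx_\eta\mathcal O(P_0)$. ∎

**Lemma 6 (Lipschitz images).** Let $F:\mathbb R^M\to\mathbb R^{2n}$ be computable and $\frac12$-Lipschitz, and let $Z$ be standard Gaussian. Then $\operatorname{Cap}(F(Z)-\mathbb EF(Z),2K+2)$ is erasable with error $1/n$.

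*Proof.* Put $J=n^2$ and write $Z=J^{-1/2}\sum_{j\le J}Z_j$ with independent standard Gaussian $Z_j$. Gaussian integration by parts gives
$$\Gamma_j^\circ:=\sqrt J\,\mathbb E\big[(F(Z)-F(0))Z_j^\top\mid Z_{<j}\big]=\mathbb E[\nabla F(Z)\mid Z_{<j}],$$
so $\|\Gamma_j^\circ\|\le\frac12$.

*Step 1: a martingale approximation.* The sum $J^{-1/2}\sum_j\Gamma_j^\circ Z_j$ is the projection of $F(Z)$ onto the Hermite products whose last nonconstant block has degree one. In total degree $h\ge1$, the squared mass is distributed among the blocks as $h$ balls are among $J$ bins. The projection therefore retains the fraction
$$\frac hJ\sum_{j=1}^J\Big(\frac{j-1}J\Big)^{h-1}\ge1-\frac hJ.$$
Its mean squared distance from $F(Z)-\mathbb EF$ is thus at most $\mathbb E\|\nabla F\|_{\mathrm F}^2/J\le1/(2n)$.

Estimate the first expression for $\Gamma_j^\circ$ by a Monte Carlo average, using digits of $Z_{<j}$ and independent continuations. The summands have polynomial second moments. Replace the estimate by zero if its operator norm exceeds one, which multiplies its squared error by at most $2n$. Polynomially many samples and digits then give rational matrices $\Gamma_j$ with $\|\Gamma_j\|\le1$ and $\mathbb E\|\Gamma_j-\Gamma_j^\circ\|_{\mathrm F}^2\le1/(2n)$. By orthogonality and Markov's inequality,
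$$X=J^{-1/2}\sum_j\Gamma_jZ_j\quad\text{satisfies}\quad\|F(Z)-\mathbb EF-X\|\le1\tag{10}$$
with probability at least $1-1/n$. We fix the Monte Carlo randomness and average over it at the end.

*Step 2: completion to a Gaussian vector.* Draw independent standard Gaussian $Z_j'\in\mathbb R^{2n}$, and set
$$
\begin{pmatrix}G_j\\G_j'\end{pmatrix}=
\begin{pmatrix}\Gamma_j&(I-\Gamma_j\Gamma_j^\top)^{1/2}\\(I-\Gamma_j^\top\Gamma_j)^{1/2}&-\Gamma_j^\top\end{pmatrix}
\begin{pmatrix}Z_j\\Z_j'\end{pmatrix}.\tag{11}
$$
The matrix is orthogonal and depends only on the past. Hence all the $G_j,G_j'$ are independent standard Gaussian vectors. Moreover,
$$G:=J^{-1/2}\sum_jG_j=X+\xi,\qquad \xi=J^{-1/2}\sum_j(I-\Gamma_j\Gamma_j^\top)^{1/2}Z_j'.$$
Given all the $Z_j$, the vector $\xi$ is the image of $(Z_j')$ under a linear map of norm at most one.

*Step 3: two erasures.* Let $P,P_0,\eta$ be as in the definition. Compute $\tilde\xi$ within $1/2$ of $\xi$ from the $\Gamma_j$ and the digits of the $Z_j'$. Let $P'$ evaluate $P_0$ on $\operatorname{Cap}(\tilde\xi,K+\frac12)$, and $P$ elsewhere. Conditioning on $f$ and all the $Z_j$, Lemma 5 gives $\mathcal O(P')\approx_0\mathcal O(P)$.

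On the events (8) and (10), any remaining disagreement of $P'$ with $P_0$ at $f'\ne f$ has
$$|\langle v,G\rangle|>(2K+2)-1-(K+1)=K.$$
We can also invert (11) in order of increasing $j$. The digits of $Z_{<j}$ determine $\Gamma_j$ exactly, and the rounding rule then gives the digits of $Z_j$ and $Z_j'$. So a polynomial-size circuit produces $P'$ from $f$ and the digits of $(G_j,G_j')_j$. Applying Lemma 5 to this Gaussian vector gives $\mathcal O(P')\approx_{\eta+1/n}\mathcal O(P_0)$. ∎

### D. Proof of Proposition 1

By Lemma 2 and (S1), it suffices to prove (3) when $g=F_\Xi(Z)$, $x=\chi(B,g)$, and the estimator receives the data $(A,y)$ determined by $\Xi$. Fix $\Xi$. The estimator is now a fixed polynomial-size circuit.

With probability tending to one, the square root and the denominator in $\chi$ are bounded away from zero. The rounding rule then shows that a polynomial-size circuit produces $P_{x,f}$ from $f$ and the digits of $Z$. Its failure probability, averaged over $\Xi$, tends to zero.

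By Lemma 2 and (S3), with probability tending to one, every $v$ that passes the correlation test in (1) satisfies
$$\langle v,F_\Xi(Z)-\mathbb E_ZF_\Xi\rangle\ge\sqrt k/4-\log n-1-o(\sqrt k)\ge\sqrt k/8.$$
We have $\sqrt k\ge n^{\varepsilon/2}$ and $LK=n^{2\varepsilon/5+o(1)}$, so the right side exceeds $2L(2K+2)$. Apply Lemma 6 to $F_\Xi/(2L)$ with $P_0\equiv\bot$, and average over $\Xi$. Given $(A,y)$, the obfuscations $\mathcal O(P_{x,f})$ and $\mathcal O(P_0)$ can be distinguished only with advantage $o(1)$.

Now run the estimator and apply the test of Lemma 1 to its output. On $\mathcal O(P_{x,f})$, the event in (3) makes the test succeed, by (7). On $\mathcal O(P_0)$, the test never succeeds. Hence that event has probability $o(1)$. ∎

### E. A sampler for $m\le cn/\log n$

**Lemma 7.** For a small absolute constant $c$ and $m=\lfloor cn/\log n\rfloor$, there is a sampler with $\Xi=(B,y)$ such that $\|\mathbb E_ZF_\Xi\|\le1$ with probability tending to one.

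*Proof.* Let $\Omega=\operatorname{diag}(\sqrt{1+y_j^2})$ and $a=Ag/\|g\|$. With probability tending to one,
$$\max_jy_j^2\le2\log n,\qquad\operatorname{tr}\Omega^2\le3m,\qquad\|\Omega a\|^2\le4m.$$
Given $(a,g)$, the matrix $nW-aa^*$ is a sum of $n-1$ independent standard Gaussian outer products. By (F2), with probability tending to one,
$$\|\Omega(W-I)\Omega\|\le C\sqrt c+o(1)\le1/10.$$

On this event define
$$\Delta=I-\Omega^{-2}/10,\qquad S=\Omega^{-1}\big(\Omega(W-I)\Omega+I/10\big)^{1/2},\qquad\Theta=2\operatorname{diag}(y)\Delta^{-1}S.$$
Then $W=\Delta+SS^*$ and $\|\Omega S\|^2\le1/5$, so $\|\Theta\|^2\le0.8/0.81<1$. Gaussian convolution gives
$$e^{-u^*W^{-1}u}\propto\int_{\mathbb C^m}e^{-\|\zeta\|^2-(u-S\zeta)^*\Delta^{-1}(u-S\zeta)}\,d\zeta.$$

Since $\Delta$ is diagonal, we can sample (6) in two steps. First draw $\zeta$ with density proportional to $e^{-V}$, where
$$V(\zeta)=\|\zeta\|^2+\|\Delta^{-1/2}S\zeta\|^2-\sum_j\log I_0(|\theta_j|),\qquad\theta=\Theta\zeta.$$
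Then draw the phases independently, with densities proportional to $\exp\Re(\bar\theta_je^{i\phi_j})$.

The real Hessian of $\log I_0(|\theta_j|)$ in $\theta_j$ is the covariance of a unit vector. Hence $I\preceq\nabla^2V\preceq3I$. Also, $V$ is even. Use (F3) with error $n^{-2}$. Each iteration contracts by a factor $1-\gamma$, so the output is Lipschitz in all its Gaussian inputs, with constant at most
$$\Big(\tfrac13+2\gamma\sum_{j\ge0}(1-\gamma)^{2j}\Big)^{1/2}\le2.$$

By concentration for strongly log-concave laws, $\max_j|\theta_j|\le R:=4\sqrt{\log n}$ except with probability $4n^{-3}$. Project each $\theta_j$ onto the disc of radius $R$. Generate $\phi_j\in[0,2\pi]$ by applying its inverse distribution function to the normal distribution function of a fresh Gaussian variable. The phase density is at least $e^{-2R}/(2\pi)$. The gradient of its distribution function in $\theta_j$ is a covariance of norm at most one. Thus this step is $O(e^{2R})$-Lipschitz, and it is computable by power series and bisection.

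Insert the resulting $u$ in (5), with a fresh Gaussian kernel component. The whole map is computable and $n^{o(1)}$-Lipschitz, and its total variation error is at most $2n^{-2}$. Under (6), $u$ has mean zero by global phase symmetry. Since $\|u\|=\|y\|$, we obtain $\|\mathbb E_ZF_\Xi\|\le Cn^{-2}\|y\|\le1$. ∎

### F. Decorrelation of the phase dynamics

Let $m/n\to\alpha\in(0,1)$. For some $C_0=C_0(\alpha)$, the spectrum of $W$ lies in $[1/C_0,C_0]$ with probability tending to one. Moment bounds below are taken on this event. It depends only on $B$, and restricting to it changes none of the limits.

Put $\rho=W^{-1}u$, $\Omega_j=\sqrt{1+y_j^2}$ and $\psi_j=\Omega_j\phi_j$. With $(B,y)$ fixed and independent Brownian motions $\beta_j$, run
$$d\psi_j=-\frac2{\Omega_j}\Im(\bar u_j\rho_j)\,dt+\sqrt2\,d\beta_j.\tag{12}$$
The drift is $-\nabla_\psi(u^*W^{-1}u)$, so this process is reversible for (6). Start it at $u(0)=Bg$, which makes it stationary, and denote its semigroup by $\mathcal T_t$.

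**Lemma 8.** Let $0<T\le(\log n)^{1/4}$. Given $(B,u(0))$, there is a computable, $n^{o(1)}$-Lipschitz map $Z\mapsto\tilde u$ with $|\tilde u|=y$. The expected total variation distance between its law and the conditional law of $u(T)$ is at most $n^{-3}$.

*Proof.* In the drift, project each $\rho_j$ onto the disc of radius $R=\sqrt{10C_0\log n}$. Since $u$ is 1-Lipschitz in $\psi$, the modified drift is $2(R+C_0)$-Lipschitz. Apply the Euler scheme with $\lceil Tn^{10}\rceil$ equal steps. Its endpoint is Lipschitz in the Gaussian increments, with constant $\sqrt{2T}e^{2(R+C_0)T}=n^{o(1)}$.

Given $B$, each $\rho_j(t)$ is a centered Gaussian variable of variance at most $C_0$. Clipping therefore changes the drift by $O(n^{-9})$ in mean square, and freezing it during one step adds $O(R^2n^{-9})$. Girsanov's formula and Pinsker's inequality complete the proof. ∎

Define the autocorrelation
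$$c_m(t)=\frac1m\,\mathbb E\big[u(0)^*W^{-1}u(t)\big].$$

**Lemma 9.** If $m/n\to\alpha\in(0,1)$ and $T_n\to\infty$, then $c_m(T_n)\to0$.

*Proof.* By reversibility, $c_m(t)=\int e^{-\lambda t}\,d\sigma_m(\lambda)$ for a probability measure $\sigma_m$. Let $p_*$ be the supremum of $\sigma(\{0\})$ over all subsequential weak limits $\sigma$ on $[0,\infty]$ and all sequences with $m/n\to\alpha$. Since $c_m$ is decreasing, it suffices to prove that $p_*=0$.

Take a subsequence along which $\sigma_m$ and $\sigma_{m-1}$ both converge, with limiting atoms $p$ and $p'$ at zero. We will show that
$$p\le\alpha p'.\tag{13}$$
This implies $p_*\le\alpha p_*$, and hence $p_*=0$.

Choose $t_n\to\infty$ so slowly that $c_m(2t_n)\to p$ and $c_{m-1}(2t_n)\to p'$. By monotonicity, $c_m(t_n)\to p$. Expanding the square also gives
$$\lim_{T\to\infty}\lim_{n\to\infty}\int(e^{-\lambda t_n}-e^{-\lambda T})^2\,d\sigma_m=0,\tag{14}$$
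and the same holds for $\sigma_{m-1}$.

*Step 1: removing one measurement.* Let $b^*$ be the first row of $B$, and use primes for the system formed by the other rows. Put
$$h=b^*B'^+u',\qquad s=\|(I-\Pi')b\|^2.$$
Then $s\to1-\alpha$ in probability and $\rho_1=(u_1-h)/s$.

Define a *decoupled process* as follows. The vector $u'$ follows its own stationary dynamics. Independently, $u_1(0)\sim\mathcal{CN}(0,1)$, and its phase follows (12) with zero drift. The true stationary law has density
$$\mathcal L=s^{-1}\exp\big(|u_1|^2-|u_1-h|^2/s\big)\tag{15}$$
with respect to the decoupled law. The drifts differ by $\nabla_\psi\log\mathcal L$, whose norm is at most $C|\rho_1|$. Under either law, $u_1$ and $h$ have bounded second moments. By Girsanov's formula, both relative entropies between the path laws on $[0,T]$ are at most $C(1+T)$. The two processes are therefore mutually contiguous for each fixed $T$.

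Call a tight sequence of functions of $(B,u)$ *slow* if, for every fixed $T$, the difference between its values at times $T$ and $0$ tends to zero in probability. By contiguity, this notion is the same for both processes. Continuous functions of slow variables are slow.

Define
$$\hat\rho=\mathcal T_{t_n}\rho_1,\qquad\mu=B'^+\mathcal T'_{t_n}u',\qquad w=b^*\mu,\qquad q=\|\mu\|^2/n.$$
The inequality $2e^{-2\lambda t_n}(1-e^{-\lambda T})\le T/t_n$ shows that $\hat\rho$ is slow under the true process. It also shows that $\mu$ changes by $o(n)$ in mean square under the decoupled process. There $b\sim\mathcal{CN}(0,I/n)$ is independent of the path of $u'$, so $w$ and $q$ are slow. The variable $y_1$ is constant in time. Finally, $\mathbb Eq\to\alpha p'$.

*Step 2: the law given the slow variables.* Work under the decoupled process. Define $\mu_T,w_T,q_T$ with a fixed $T$ in place of $t_n$. Given the initial state, let $g^1,g^2$ be independent copies of $B'^+u'(T)$.

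By Lemma 8 and the Gaussian Poincaré inequality, these vectors are, up to the stated total variation error, samples from a law with covariance at most $n^{o(1)}I$. Thus $(g^1-\mu_T)^*(g^2-\mu_T)/n$ and $\mu_T^*(g^1-\mu_T)/n$ tend to zero in probability. Stationarity gives $\|g^1\|^2/n\to\alpha$. Hence, for $i,j\in\{1,2\}$,
$$\tfrac1n(g^i-\mu_T)^*(g^j-\mu_T)=(\alpha-q_T)_+\mathbf 1_{i=j}+o_{\mathbb P}(1).$$
For $z\in\mathbb C$, expand the squared error using these two copies and integrate over $b$. This gives
$$\mathbb E\big[e^{i\Re(\bar zh(T))}\mid B,u(0)\big]=e^{i\Re(\bar zw_T)-|z|^2(\alpha-q_T)_+/4}+o_{L^2}(1).\tag{16}$$
By (14), we may replace $(w_T,q_T)$ by $(w,q)$ when $n\to\infty$ and then $T\to\infty$. In the same limit, the independent phase $\phi_1(T)$ becomes uniform.

Pass to a subsequence along which $(\hat\rho,w,q,h,u_1)$ converges in law; in the limit $q\le\alpha$. Multiply $e^{i\Re(\bar zh)+il\phi_1}$, where $l\in\mathbb Z$, by a bounded continuous function of $(\hat\rho,w,q,y_1)$, and evaluate its expectation at time $T$. Slowness allows the latter factor to be moved to time zero, and then (16) applies. We conclude that, in the limit and given $(\hat\rho,w,q,y_1)$, the variable $h$ is $\mathcal{CN}(w,\alpha-q)$ and $\phi_1$ is independent and uniform.

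By Le Cam's third lemma, the true limiting law is obtained by tilting this law by (15) with $s=1-\alpha$. Write $\mathbb E_\infty$ for its expectation. Under it,
$$w\mid q\sim\mathcal{CN}(0,q),\qquad h\mid w,q\sim\mathcal{CN}(w,\alpha-q),\qquad u_1\mid h,w,q\sim\mathcal{CN}(h,1-\alpha).\tag{17}$$
After integrating out $h$, the phase of $u_1$ given $(\hat\rho,w,q,y_1)$ has density proportional to $e^{-|u_1-w|^2/(1-q)}$. Therefore
$$\mathbb E_\infty[u_1\mid\hat\rho,w,q,y_1]=\hat u(w,q,y_1),\tag{18}$$
where $\hat u$ is the function in Lemma 3.

*Step 3: the fixed-point inequality.* At finite $n$, put $\hat u_n=\hat u(w,\min(q,\alpha),y_1)$. This variable is slow and is bounded in modulus by $y_1$. The variables $\hat\rho$ and $\rho_1$ are bounded in $L^2$, so the products below are uniformly integrable. Exchangeability of the rows, reversibility and (18) give
$$p=\lim_n\mathbb E\big[\overline{\hat\rho}\,u_1\big]=\lim_n\mathbb E\big[\overline{\hat\rho}\,\hat u_n\big].$$

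Exchangeability also bounds $\mathbb E|\hat\rho-\mathcal T_T\rho_1|^2$ by $C_0$ times the integral in (14). For fixed $T$, reversibility and slowness give
$$\mathbb E\big[\overline{\mathcal T_T\rho_1}\,\hat u_n\big]=\mathbb E[\bar\rho_1\mathcal T_T\hat u_n]=\mathbb E[\bar\rho_1\hat u_n]+o(1).$$
Letting $T\to\infty$, we obtain $p=\mathbb E_\infty[\bar\rho_1\hat u]$.

By (17), $\mathbb E_\infty[\rho_1\mid w,q,u_1]=(u_1-w)/(1-q)$. Moreover, $\mathbb E_\infty[\bar u_1\hat u\mid q]=\mathbb E_\infty[|\hat u|^2\mid q]$ and $\mathbb E_\infty[\bar w\hat u\mid q]=q$. Lemma 3 and Fatou's lemma now yield
$$p=\mathbb E_\infty\frac{|\hat u|^2-q}{1-q}\le\mathbb E_\infty q\le\alpha p'.$$
This is (13). ∎

*The sampler for Theorem 2(a).* Take $\Xi=(B,u(0))$ and $T=(\log n)^{1/4}$. Let $F_\Xi$ insert the vector $\tilde u$ of Lemma 8 in (5), with a fresh Gaussian kernel component. Stationarity and Lemma 8 give (S1) and (S2). They also give $\mathbb E_ZF_\Xi=B^+\mathcal T_Tu+o_{\mathbb P}(1)$. By Lemma 9,
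$$\mathbb E\|B^+\mathcal T_Tu\|^2=m\,c_m(2T)=o(n).$$
This is (S3) for $k=\lceil\beta n\rceil$. ∎

## VI. Conclusions

The number of phaseless Gaussian measurements that determine a compressible signal is controlled by the rate of its code. Under Assumption 1, the number that an efficient algorithm needs for general codes is controlled by the ambient dimension. It is at least $cn/\log n$ at rate $n^\varepsilon$, and its threshold is exactly $n$ in the limit of small linear rates. These bounds hold when the compressor is fast, public and an exact projection. Efficient recovery from fewer Gaussian measurements therefore requires something more, such as an informative initial point or additional structure in the code.

## References

[1] M. Bakhshizadeh, A. Maleki, S. Jalali, "Using black-box compression algorithms for phase retrieval," arXiv:1712.03278.

[2] S. Beygi, S. Jalali, A. Maleki, U. Mitra, "An efficient algorithm for compression-based compressed sensing," *Inf. Inference*, 2019.

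[3] M. Soltanolkotabi, "Structured signal recovery from quadratic measurements: Breaking sample complexity barriers via nonconvex optimization," arXiv:1702.06175.

[4] Z. Liu, S. Ghosh, J. Scarlett, "Towards sample-optimal compressive phase retrieval with sparse and generative priors," *NeurIPS*, 2021.

[5] P. Hand, O. Leong, V. Voroninski, "Compressive phase retrieval: Optimal sample complexity with deep generative priors," arXiv:2008.10579.

[6] M. Brennan, G. Bresler, "Reducibility and statistical-computational gaps from secret leakage," *COLT*, 2020.

[7] G. Arpino, R. Venkataramanan, "Statistical-computational tradeoffs in mixed sparse linear regression," arXiv:2303.02118.

[8] M. Lou, G. Bresler, A. Pananjady, "Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs," arXiv:2510.07250.

[9] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun, "Diffusion posterior sampling is computationally intractable," arXiv:2402.12727.

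[10] M. Mondelli, A. Montanari, "Fundamental limits of weak recovery with applications to phase retrieval," arXiv:1708.05932.

[11] A. Jain, H. Lin, A. Sahai, "Indistinguishability obfuscation from well-founded assumptions," *STOC*, 2021.

[12] A. Sahai, B. Waters, "How to use indistinguishability obfuscation: Deniable encryption, and more," *STOC*, 2014.

[13] Y. Ishai, A. Jain, P. Lou, A. Sahai, M. Zhandry, "Computational wiretap coding from indistinguishability obfuscation," *CRYPTO*, 2023.

[14] F. Parvaresh, A. Vardy, "Correcting errors beyond the Guruswami–Sudan radius in polynomial time," *FOCS*, 2005.

[15] V. Guruswami, C. Umans, S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, 2009.

[16] A. Song, "Sum of Gaussian vectors and large sets," arXiv:2602.22342.

[17] R. Bauerschmidt, T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 2019.

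[18] H. Sompolinsky, A. Zippelius, "Relaxational dynamics of the Edwards–Anderson model and the mean-field theory of spin-glasses," *Phys. Rev. B*, 1982.

[19] P. Diaconis, D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[20] O. Goldreich, L. Levin, "A hard-core predicate for all one-way functions," *STOC*, 1989.

[21] V. Koltchinskii, K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, 2017.

[22] A. Dalalyan, "Theoretical guarantees for approximate sampling from smooth and log-concave densities," *J. R. Stat. Soc. B*, 2017.
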